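# Interpolation of the conditional stable tail dependence function

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional stable tail dependence function is commonly assumed to be Hölder continuous in the covariate, while it is often available only at finitely many stations. We ask by what factor the Hölder constant must grow, in the worst case, when the station values are interpolated by genuine stable tail dependence functions. For two responses the factor is at most 2, and it is 1 in terms of Pickands functions. For four or more responses we determine it exactly, for every covariate metric space and every finite set of stations. It equals the best constant of a weighted average of the stations, measured in the Kantorovich distance, so no convex set in a normed space is harder to interpolate in. For Lipschitz dependence on $p$ covariates under the max-norm, the worst factor is of order $\sqrt p$ with four or more responses, and is still unbounded with three.

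**Keywords:** conditional stable tail dependence function, Hölder condition, Kantorovich distance, Lipschitz extension.

**Running headline:** Interpolation of tail dependence

## 1 Introduction

The extremal dependence within a random vector is fully described by its stable tail dependence function (Huang, 1992), or by the restriction of that function to the unit simplex, the Pickands function (Pickands, 1981). When a covariate is recorded as well, this becomes a regression function. Local estimators were proposed by Gardes & Girard (2015) for the conditional tail copula, and by Escobar-Bach *et al.* (2018, 2020) for the conditional stable tail dependence function.

For responses $Y^{(1)},\dots,Y^{(d)}$ with continuous conditional margins $F_j(\cdot|x)$, the latter is
$$
L(y|x):=\lim_{t\to\infty}t\,\mathbb P\big(1-F_j(Y^{(j)}|X)\le y_j/t\ \text{ for some } j\ \big|\ X=x\big).
$$
For each $x$ it belongs to the convex set $\mathcal L_d$ of functions
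$$
L(y)=\int\max_{j}(v_jy_j)\,H(dv),\qquad y\in\mathbb R_+^d, \tag{1}
$$
where $H$ is a measure on the unit simplex with $\int v_j\,H(dv)=1$ for all $j$ (de Haan & Ferreira, 2006). Escobar-Bach *et al.* (2018) link different covariate values through their Assumption $(\mathcal L)$,
$$
|L(y|x)-L(y|x')|\le M\|x-x'\|^{\eta},\qquad y\in[0,T]^d, \tag{2}
$$
and they estimate $L$ at air pollution monitoring stations.

This raises the following question. Suppose that elements of $\mathcal L_d$ are given at the stations, and that every pair of them satisfies (2). Do they come from a conditional stable tail dependence function that satisfies (2) on the whole covariate space? If not, how much larger must $M$ be?

For real-valued functions nothing is lost (McShane, 1934), and the same formula, suitably truncated, interpolates conditional margins. The difficulty here is the constraint (1). It has been studied for one function at a time. For $d=2$ it can be enforced by truncation and convexification (Deheuvels, 1991), operations whose uniform stability is studied in general by Chen *et al.* (2021). For larger $d$, Gudendorf & Segers (2012) extended the projection method of Fils-Villetard *et al.* (2008). We have found no work on its compatibility with (2).

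In metric geometry, the extension of Lipschitz maps into arbitrary Banach spaces is a classical subject; see Lindenstrauss (1964), Johnson *et al.* (1986), Lee & Naor (2005) and Naor (2024). There the target space is free to be as unfavourable as possible. Our main result, Theorem 2.3, is that the single set $\mathcal L_4$ is already as unfavourable as any convex target. This holds for every configuration of stations, with equality of the constants. In statistical terms, from four responses on, no interpolation method has a better worst case than the best weighted average. With two responses, in contrast, a nonlinear formula loses at most a factor 2.

The paper proceeds as follows. Section 2 defines the interpolation constant and treats first two or three responses, then four or more. Section 3 evaluates the constant in examples. Proofs are deferred to the Appendix.

## 2 Interpolation constant and main properties

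Let $(S_X,\rho)$ be a metric space and $\mathcal A\subset S_X$ a finite set of at least two stations. Condition (2) corresponds to $\rho(x,x')=\|x-x'\|^\eta$ with $0<\eta\le1$. We put $\|g\|_{\mathcal Y}:=\sup_{y\in\mathcal Y}|g(y)|$, where $\mathcal Y$ is either the cube $[0,1]^d$ or the unit simplex. By homogeneity the first choice covers (2), and the second compares Pickands functions. Unless stated otherwise, all results hold for both.

**Assumption $(\mathcal L_M)$ on a set $B\subset S_X$.** *We have $L(\cdot|x)\in\mathcal L_d$ and $\|L(\cdot|x)-L(\cdot|x')\|_{\mathcal Y}\le M\rho(x,x')$ for all $x,x'\in B$.*

Every such family arises from a regression model, for instance the one with conditional copula $\exp\{-L(-\log u|x)\}$.

The *interpolation constant* $\kappa_d=\kappa_d(\mathcal A,S_X)$ is the infimum of all $\lambda$ with the following property: for every $M>0$, each family satisfying $(\mathcal L_M)$ on $\mathcal A$ extends to a family satisfying $(\mathcal L_{\lambda M})$ on $S_X$. The extension may depend on the station values in any way.

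The simplest extension is a weighted average,
$$
L(y|x)=\sum_{a\in\mathcal A}w_x(a)L(y|a), \tag{3}
$$
where the $w_x$ are probability vectors on $\mathcal A$ and $w_a$ is the point mass $\delta_a$. The Kantorovich distance between two probability vectors is
$$
W(w,w'):=\max\Big\{\sum_af(a)\big(w(a)-w'(a)\big):\ |f(a)-f(b)|\le\rho(a,b)\text{ for all }a,b\in\mathcal A\Big\}.
$$
We define
$$
\kappa^*=\kappa^*(\mathcal A,S_X):=\inf_{(w_x)}\ \sup_{x\ne x'}\frac{W(w_x,w_{x'})}{\rho(x,x')}.
$$
Such systems of weights are the random projections of Ambrosio & Puglisi (2020); see also Lee & Naor (2005). The number $\kappa^*$ depends only on the geometry of the stations. When $S_X$ is finite, it is the value of a linear program.

**Lemma 2.1** *We have $1\le\kappa_d\le\kappa_{d+1}\le\kappa^*$ for all $d\ge2$.*

### 2.1 Two or three responses

With two responses, McShane's formula respects the constraint.

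**Lemma 2.2** *We have $\kappa_2=1$ if $\mathcal Y$ is the simplex, and $\kappa_2\le2$ if $\mathcal Y$ is the cube.*

With three responses, the problem is at least as hard as interpolation in $\ell_1^m:=(\mathbb R^m,\|\cdot\|_1)$.

**Theorem 2.1** *Let $\lambda>\kappa_3(\mathcal A,S_X)$ and $m\ge1$. Then every $1$-Lipschitz map from $\mathcal A$ to $\ell_1^m$ has a $\lambda$-Lipschitz extension to $S_X$.*

We show in Section 3 that this rules out any bound on $\kappa_3$ that is valid for all covariate spaces.

### 2.2 Four or more responses

Our argument passes through two-way tables. For a $k\times k$ array $G$, let $|G|_c$ be the largest absolute sum of its entries over a corner $\{1,\dots,i\}\times\{1,\dots,j\}$. Let $|G|_r$ be the largest absolute sum over a product of two intervals. Thus $|G|_r\le4|G|_c$.

A family $(G_a)_{a\in\mathcal A}$ of nonnegative arrays is called *admissible* if its members have the same row sums and the same column sums, and $|G_a-G_b|_c\le\rho(a,b)$ for all $a,b$. Its *face* $\mathcal F$ is the set of nonnegative arrays that have these row and column sums and vanish wherever all the $G_a$ vanish.

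As a first step, we show that such faces can reproduce the Kantorovich distance.

**Lemma 2.3** *For every $\tau\in(0,1)$ there are an admissible family $(G_a)$ and a map $w$ from its face to the probability vectors on $\mathcal A$, such that $w(G_a)=\delta_a$ and*
$$
4(1-\tau)\,W\big(w(G),w(G')\big)\le|G-G'|_r,\qquad G,G'\in\mathcal F.
$$

Next, the tables are encoded in spectral measures. Two directions carry many periodic copies of a table, and the third carries a fast oscillation. The periodicity forces an interpolant to keep the row and column sums. The oscillation, together with the positivity of $H$, forces it to keep the zeros.

**Theorem 2.2** *Let $(G_a)$ be an admissible family with face $\mathcal F$, and let $\lambda>\kappa_4(\mathcal A,S_X)$. Then there is a map $R:S_X\to\mathcal F$ with $R(a)=G_a$ on $\mathcal A$ and*
$$
|R(x)-R(x')|_r\le4\lambda\,\rho(x,x'),\qquad x,x'\in S_X.
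$$

Combining the two gives our main result.

**Theorem 2.3** *For every metric space $(S_X,\rho)$, every finite set $\mathcal A\subset S_X$ of at least two stations, and every $d\ge4$,*
$$
\kappa_d(\mathcal A,S_X)=\kappa^*(\mathcal A,S_X).
$$

By the Hahn–Banach theorem, the weights in (3) interpolate in any convex subset of any normed space with the same constant. Hence no such set is worse than $\mathcal L_4$.

This is a worst-case statement. The families constructed in the proof have a small constant $M$ and strongly oscillating spectral measures, and particular parametric models may behave better. We do not know whether $\kappa_3=\kappa^*$ in general.

## 3 Examples

### 3.1 A small network

Let $\mathcal A=\{0,1\}^p$, let $S_X$ consist of $\mathcal A$ and the centre of the cube, and take $\rho=\|\cdot\|_\infty^\eta$. Any two stations are at distance 1, so $W(w,\delta_a)=1-w(a)$ and uniform weights are optimal at the centre. We obtain
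$$
\kappa_d=\kappa^*=\max\{1,\ 2^\eta(1-2^{-p})\},\qquad d\ge3.
$$

For $d\ge4$ this follows from Theorem 2.3. For $d=3$, apply Theorem 2.1 to the rows of the Sylvester–Hadamard matrix of order $2^p$, divided by $2^p$. Their mutual $\ell_1$-distances equal 1. Since all columns but one are balanced, every point is at average distance at least $1-2^{-p}$ from them.

Enlarging $S_X$ can only increase $\kappa_d$. With three covariates, such as time, latitude and longitude, and with $\eta=1$, eight stations can therefore force a factor $7/4$. Pairwise comparisons of stations do not suffice to check (2) with a given $M$.

### 3.2 Covariates measured in the max-norm

Let $\kappa_d(p,\eta)$ be the supremum of $\kappa_d(\mathcal A,\mathbb R^p)$ over all finite $\mathcal A$, for $\rho=\|\cdot\|_\infty^\eta$. Rescaling and coordinatewise truncation show that $\mathbb R^p$ may be replaced by any cube.

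In their data analysis, Escobar-Bach *et al.* (2018) use the kernel
$$
K^*(u)=\prod_{i=1}^pK(u_i),\qquad K(t)=\tfrac{15}{16}(1-t^2)^2\,\mathbb 1_{[-1,1]}(t).
$$
Let $U$ have density $K^*$. Let $h(x)$ be the max-norm distance from $x$ to $\mathcal A$, and $\pi(x)$ a nearest station, with ties broken in a fixed order. We take
$$
w_x(a):=\mathbb P\big(\pi(x+h(x)U)=a\big). \tag{4}
$$

**Theorem 3.1** *Let $p\ge1$ and $0<\eta\le1$.*

*(i) With the weights (4), formula (3) multiplies $M$ by at most $(26\sqrt p)^\eta$, for every $d$ and every $\mathcal A$.*

*(ii) For $d\ge4$, we have $\kappa_d(p,\eta)\ge\frac1{12}\,p^{\eta^2/2}\,(2\log 2p)^{-\eta(1-\eta)/2}$. In particular,*
$$
\sqrt p/12\le\kappa_d(p,1)\le26\sqrt p .
$$

*(iii) We have $\kappa_3(p,1)\ge\frac14\sqrt{\lfloor\log_2p\rfloor}$.*

Thus, for $\eta=1$ and $d\ge4$, this kernel is optimal up to a universal constant. For $\eta<1$ the exponents in (i) and (ii) do not match.

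For arbitrary Banach targets, the order $\sqrt p$ is due to Naor (2024, Theorem 2), who also discusses Hölder maps. Our lower bounds use the linearisation idea of Lindenstrauss (1964) and classical badly complemented subspaces, going back to Sobczyk (1941). What is new is that these bounds apply to $\mathcal L_d$.

## A Proofs

Limits that are needed simultaneously for all $x\in S_X$ are taken along a fixed free ultrafilter on the integers. For finite $S_X$, a subsequence suffices.

### A.1 Proof of Lemma 2.1

No extension can lower the smallest constant of a nonconstant family, so $\kappa_d\ge1$.

The map $L\mapsto L(y_1,\dots,y_d)+y_{d+1}$ embeds $\mathcal L_d$ isometrically into $\mathcal L_{d+1}$. Setting $y_{d+1}=0$ is a left inverse that does not increase distances. Hence $\kappa_d\le\kappa_{d+1}$.

Finally, (3) belongs to $\mathcal L_d$ by convexity. For $y\in\mathcal Y$, the function $a\mapsto L(y|a)/M$ is 1-Lipschitz. Therefore $|L(y|x)-L(y|x')|\le M\,W(w_x,w_{x'})$, and $\kappa_d\le\kappa^*$. ∎

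### A.2 Proof of Lemma 2.2

Let $\mathcal Y$ be the simplex. For $d=2$, the Pickands functions are exactly the convex functions on $\mathcal Y$ lying between $\max(y_1,y_2)$ and 1. The function
$$
L(y|x):=\max\Big\{y_1,\ y_2,\ \max_{a}\big[L(y|a)-M\rho(x,a)\big]\Big\},\qquad y\in\mathcal Y,
$$
is of this kind. It takes the given values at the stations and is $M$-Lipschitz in $x$. For homogeneous functions, the norm over the square lies between one and two times the norm over the simplex, which gives the second claim. ∎

### A.3 Logarithmic coordinates

Fix $\omega\in(0,1]$. For $L\in\mathcal L_d$ and $z\in\mathbb R^{d-1}$, put
$$
\ell_L(z):=L(\omega e^{-z_1},\dots,\omega e^{-z_{d-1}},1),\qquad P:=\partial_1\cdots\partial_{d-1}(1+\partial_1+\dots+\partial_{d-1}).
$$
Derivatives are taken in the sense of distributions, and $P^*$ is the formal adjoint of $P$.

**Lemma A.1**

*(i) For $L\in\mathcal L_d$, the distribution $\mu_L:=P\ell_L$ is a nonnegative Radon measure.*

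*(ii) On $\mathbb R_+^{d-1}$ we have $|\ell_L-\ell_{L'}|\le(1+d\omega)\|L-L'\|_{\mathcal Y}$. If $\psi$ is continuous with compact support in $(0,\infty)^{d-1}$, and $P^*\psi$ is a signed measure of total variation $\|P^*\psi\|_1$, then*
$$
\Big|\int\psi\,d(\mu_L-\mu_{L'})\Big|\le(1+d\omega)\,\|P^*\psi\|_1\,\|L-L'\|_{\mathcal Y}.
$$

*(iii) Let $\mu_a$, $a\in\mathcal A$, be finite nonnegative measures on $[0,B]^{d-1}$. Suppose that $\mu_a-\mu_b=P\Phi_{ab}$, with $\Phi_{ab}$ continuous and compactly supported. If $\varepsilon>0$ satisfies $\varepsilon\,\omega^{-1}e^B\mu_a(\mathbb R^{d-1})\le1$ for all $a$, then there are $L_a\in\mathcal L_d$ with*
$$
\mu_{L_a}=\varepsilon\mu_a,\qquad \ell_{L_a}-\ell_{L_b}=\varepsilon\Phi_{ab},\qquad \|L_a-L_b\|_{\mathcal Y}\le\varepsilon\|\Phi_{ab}\|_\infty .
$$

*Proof.* The function $\mathcal E(z):=\max(e^{-z_1},\dots,e^{-z_{d-1}},1)$ is locally Lipschitz, and $(1+\sum_j\partial_j)\mathcal E$ is almost everywhere the indicator of the positive orthant. Hence $P\mathcal E=\delta_0$.

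If all $v_j>0$, the integrand in (1) is, in logarithmic coordinates, a positive multiple of a translate of $\mathcal E$. The other integrands are locally uniform limits of these. This proves (i).

The first claim in (ii) follows from homogeneity. The second follows from the first by mollifying $\psi$ and integrating by parts.

For (iii), put
$$
\Psi_a(y):=\int\max\big(y_1e^{c_1}/\omega,\dots,y_{d-1}e^{c_{d-1}}/\omega,\ y_d\big)\,\mu_a(dc).
$$
In logarithmic coordinates this is $\mathcal E*\mu_a$, and $\mathcal E*P\Phi_{ab}=\Phi_{ab}$. Thus, for positive $y$,
$$
\Psi_a(y)-\Psi_b(y)=y_d\,\Phi_{ab}(z),\qquad z_j=\log(\omega y_d/y_j).
$$
The right-hand side tends to 0 as $y$ approaches a unit vector $e_j$, so $\Psi_a(e_j)$ does not depend on $a$. By assumption, $\varepsilon\Psi_a(e_j)\le1$. Therefore
$$
L_a:=\varepsilon\Psi_a+\sum_j\big(1-\varepsilon\Psi_a(e_j)\big)y_j
$$
is of the form (1). Since $P$ annihilates the linear terms and $y_d\le1$ on $\mathcal Y$, it has the stated properties. ∎

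### A.4 Proof of Theorem 2.1

Let $u:\mathcal A\to\ell_1^m$ be 1-Lipschitz. Take $\lambda'\in(\kappa_3,\lambda)$ and $\tau\in(0,1)$ with $(1+3\tau)\lambda'\le(1-\tau)\lambda$, and set $\omega=\tau$.

Let $\gamma$ be a real trigonometric polynomial with mean zero, $|\gamma|\le1$ and mean square $\sigma^2\ge1-\tau$, for example a Fejér mean of a square wave. For a large integer $N$, put
$$
\gamma_j(z):=\gamma\big(N^{2m+j}z_1+N^{2m-2j+1}z_2\big),\qquad j=1,\dots,m.
$$
Let $\xi$ be smooth and compactly supported in $(0,3)^2$, with $0\le\xi\le1$ and $\xi=1$ on $[1,2]^2$. Let $\psi$ be a smooth probability density compactly supported in $(1,2)^2$. Below, the constants $C$ do not depend on $N$.

*The station values.* The functions $\Phi_a:=\xi\sum_ju_j(a)\gamma_j$ satisfy $|P\Phi_a|\le CN^{6m+1}$. For large $N$, we may apply Lemma A.1(iii) to
$$
\mu_a:=P\Phi_a+CN^{6m+1}\mathbb 1_{[0,3]^2},\qquad\varepsilon:=N^{-6m-2}.
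$$
Since $\|\Phi_a-\Phi_b\|_\infty\le\rho(a,b)$, the resulting family satisfies $(\mathcal L_\varepsilon)$ on $\mathcal A$. Extend it with constant $\lambda'\varepsilon$, and write $\ell_x:=\ell_{L(\cdot|x)}$.

*A Fourier bound.* Let $D:=\partial_1\partial_2(\partial_1+\partial_2)=P-\partial_1\partial_2$. For $L\in\mathcal L_3$, Leibniz' rule gives
$$
D(\psi\ell_L)=\psi\mu_L+\sum_{|\alpha|\le2}\psi_\alpha\,\partial^\alpha\ell_L,
$$
with fixed smooth functions $\psi_\alpha$ supported in the support of $\psi$.

By (1), $\ell_L$ is convex, and it is bounded by 3 on $\mathbb R_+^2$. Its derivatives of order at most two therefore have mass at most $C$ on $[1,2]^2$. The same holds for $\mu_L\ge0$, as one sees by integrating against $\xi$. Hence, uniformly in $L$,
$$
\Big|\int\psi\,\ell_L\,e^{\mathrm i\langle\zeta,z\rangle}dz\Big|\le\frac{C}{|\zeta_1\zeta_2(\zeta_1+\zeta_2)|}.
$$

If $|I|\ge2$, every frequency $\zeta$ of $\gamma_I:=\prod_{j\in I}\gamma_j$ satisfies
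$$
|\zeta_1|\asymp|\zeta_1+\zeta_2|\asymp N^{2m+\max I},\qquad|\zeta_2|\asymp N^{2m-2\min I+1}.
$$
The denominator above is then at least $N^{6m+3}/C$, so
$$
\varepsilon^{-1}\int\psi\,\gamma_I\,\ell_L=O(1/N),\qquad|I|\ge2. \tag{A.1}
$$

*The extension of $u$.* Fix a station $o$, and define $F_N:S_X\to\mathbb R^m$ by
$$
F_{N,j}(x):=u_j(o)+\frac1{\varepsilon\sigma^2}\int\psi\,\gamma_j\,(\ell_x-\ell_o).
$$
By the Riemann–Lebesgue lemma, $\int\psi\gamma_i\gamma_j\to\sigma^2\mathbb 1_{\{i=j\}}$. Hence $F_N(a)\to u(a)$ at the stations.

Let $g:=(\ell_x-\ell_{x'})/\varepsilon$, so that $|g|\le(1+3\tau)\lambda'\rho(x,x')$ on the support of $\psi$. For signs $s_j$, consider the Riesz products $\Pi_\pm:=\prod_j(1\pm s_j\gamma_j)\ge0$. Up to terms $\pm\gamma_I$ with $|I|\ge2$, the function $(\Pi_+-\Pi_-)/2$ equals $\sum_js_j\gamma_j$, and $(\Pi_++\Pi_-)/2$ equals 1. By (A.1),
$$
\sum_js_j\int\psi\gamma_jg\ \le\ \int\psi\,|g|\,\frac{\Pi_++\Pi_-}2+o(1)\ \le\ (1+3\tau)\lambda'\rho(x,x')+o(1).
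$$
Maximising over the signs gives $\|F_N(x)-F_N(x')\|_1\le\lambda\rho(x,x')+o(1)$. In particular $F_N(x)$ is bounded in $N$, and its limit is the required extension. ∎

### A.5 Proof of Lemma 2.3

The 1-Lipschitz functions on $\mathcal A$ that vanish at a fixed station form a polytope with 0 in its interior. Choose rational interior points $f_1,\dots,f_r$ whose convex hull contains $1-\tau$ times this polytope. Then
$$
|f_i(a)-f_i(b)|<\rho(a,b)\quad(a\ne b),\qquad\max_i\sum_af_i(a)\big(w(a)-w'(a)\big)\ge(1-\tau)W(w,w'). \tag{A.2}
$$
Let $Q$ be a common denominator of the values $f_i(a)$.

*Coarse arrays.* Let $V_a$ be the integer array of size $(2r+1)\times3$ whose corner sums are

- $Qf_i(a)$ at $(2i-1,1)$ and $(2i,2)$,
- $-Qf_i(a)$ at $(2i-1,2)$ and $(2i,1)$,
- zero in the last row and the last column.

Its row and column sums vanish, and
$$
V_a(2i,2)=4Qf_i(a),\qquad|V_a-V_b|_c=Q\max_i|f_i(a)-f_i(b)|. \tag{A.3}
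$$

Let $\delta_{i,j}$ be the array with a single 1 at $(i,j)$. Call $\delta_{i,j}-\delta_{i,j'}$ a step from column $j$ to column $j'$ through row $i$. An integer array with vanishing row and column sums is a sum of terms $\pm(\delta_{i,j}-\delta_{i,1}-\delta_{1,j}+\delta_{1,1})$. Each such term consists of a step from column 1 to column $j$ and a step back.

Concatenating these steps, and padding with steps from column 1 to itself, we obtain a common length $\nu\ge1$ and representations
$$
V_a=\sum_{t=1}^{\nu}\big(\delta_{i^a_t,\,j^a_t}-\delta_{i^a_t,\,j^a_{t+1}}\big),\qquad j^a_1=j^a_{\nu+1}=1.
$$

*Fine arrays.* We now give each step its own row, and make $q$ copies of the whole construction.

For $1\le l\le q$ and $a\in\mathcal A$, take rows $(l,a,t)$ with labels $i^a_t$, for $1\le t\le\nu$. Take columns $(l,a,t)$ with labels $j^a_t$, for $1\le t\le\nu+1$. For each $l$, identify all the columns $(l,a,1)$, $a\in\mathcal A$, with one another. Separately, identify all the columns $(l,a,\nu+1)$ with one another. Order the rows, and likewise the columns, first by label, then by $l$, and then arbitrarily. Append zero rows or columns to make the array square.

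Let $c=(c^1,\dots,c^q)$ be probability vectors on $\mathcal A$. Define $G(c)$ as follows: in row $(l,a,t)$, the array $qQ\,G(c)$ has the entry $c^l(a)$ in column $(l,a,t)$, the entry $1-c^l(a)$ in column $(l,a,t+1)$, and zeros elsewhere.

Apart from the padding, all row and column sums of $qQ\,G(c)$ equal 1, except in the columns $(l,a,\nu+1)$, where the sum is $|\mathcal A|-1$. Put $G_a:=G(\delta_a,\dots,\delta_a)$.

*Admissibility.* Consider a corner of the fine array. For all but at most two values of $l$, it meets copy $l$ in exactly those rows and columns whose labels lie below two thresholds. Such a copy contributes to the corner sum of $G_a-G_b$ a corner sum of $(V_a-V_b)/(qQ)$. An exceptional copy contributes at most $4\nu/(qQ)$ in absolute value. By (A.3),
$$
|G_a-G_b|_c\le\max_i|f_i(a)-f_i(b)|+\frac{8\nu}{qQ}.
$$
By (A.2), the family is admissible when $q$ is large.

*The face.* Let $G\in\mathcal F$, and let $c^l(a)\ge0$ be the entry of $qQ\,G$ in row $(l,a,1)$ and column $(l,a,1)$. The prescribed row and column sums determine successively all the other entries of the rows $(l,a,t)$. The sum in column $(l,a,1)$ gives $\sum_ac^l(a)=1$. Hence $G=G(c)$ for a unique $c$.

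Define $w(G):=q^{-1}\sum_lc^l$, so that $w(G_a)=\delta_a$. For $G,G'\in\mathcal F$, the sum of $G-G'$ over the rows with label $2i$ and the columns with label 2 is
$$
\frac1Q\sum_a\big(w(G)-w(G')\big)(a)\,V_a(2i,2)=4\sum_af_i(a)\big(w(G)-w(G')\big)(a).
$$
These rows and columns form intervals, so (A.2) completes the proof. ∎

### A.6 Proof of Theorem 2.2

Let $n\ge1$ and $N\ge2$ be integers, and take $d=4$ and $\omega=1/n$. The constants $C_n$ below may depend on $n$ and on the $k\times k$ arrays $G_a$, but not on $N$, $\varepsilon$, $x$ or $x'$.

*Periodic copies.* Let $\varphi$ be a smooth probability density compactly supported in $(-1/4,1/4)$. Repeat $G_a$ periodically to obtain an $nk\times nk$ array $\tilde G_a$, and put
$$
g_a(z_1,z_2):=\sum_{i,j}\tilde G_a(i,j)\,\varphi(z_1-i)\,\varphi(z_2-j),\qquad\bar g:=\sum_ag_a,
$$
$$
\Gamma_{ab}(z_1,z_2):=\int_{-\infty}^{z_1}\int_{-\infty}^{z_2}(g_a-g_b).
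$$
The row and column sums of $G_a-G_b$ vanish. Therefore $\Gamma_{ab}$ has compact support, and each corner sum of $\tilde G_a-\tilde G_b$ is a corner sum of $G_a-G_b$. Each value of $\Gamma_{ab}$ is an average of such sums and zero, so $\|\Gamma_{ab}\|_\infty\le\rho(a,b)$.

*The oscillation.* Consider the nodes $t_j:=1+j/(2N)$, $j\in\mathbb Z$, and two continuous functions that are linear between consecutive nodes:

- $\chi(t_j)=(-1)^j$ for $-1\le j\le2N+1$, and $\chi(t_j)=0$ otherwise;
- $\theta(t_j)=1$ for odd $j$ with $1\le j\le2N-1$, and $\theta(t_j)=0$ otherwise.

Write $\chi''=\chi''_+-\chi''_-$ for the Jordan decomposition. The measure $\chi''_+$ has mass $8N$ at each of the $N$ nodes where $\theta=1$, and $\chi''_-$ is carried by the even nodes. Hence
$$
\int\theta\,d\chi''_+=8N^2,\qquad\int\theta\,d\chi''_-=0,\qquad\|\theta''\|_1=8N^2,\qquad\|\theta'\|_1=2N,\qquad|\chi'|\le4N. \tag{A.4}
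$$

*The station values.* On $\mathbb R^3$, define
$$
\mu_a:=g_a\otimes\chi''_++(\bar g-g_a)\otimes\chi''_-+\big[(1+\partial_1+\partial_2)g_a\big]\otimes\chi'+c_nN\,\mathbb 1_{[0,nk+1]^2\times[0,3]}.
$$
Here $c_n$, which does not depend on $N$ or $a$, is chosen so that the last term dominates the third in absolute value. Then $\mu_a\ge0$, and
$$
\mu_a-\mu_b=(g_a-g_b)\otimes\chi''+\big[(1+\partial_1+\partial_2)(g_a-g_b)\big]\otimes\chi'=P(\Gamma_{ab}\otimes\chi).
$$
For small $\varepsilon>0$, Lemma A.1(iii) gives a family satisfying $(\mathcal L_\varepsilon)$ on $\mathcal A$, with $\mu_{L(\cdot|a)}=\varepsilon\mu_a$. Extend it to $S_X$ with constant $\lambda\varepsilon$.

*Reading off a table.* Let $\beta:=\mathbb 1_{[-1/2,1/2]}*\varphi$. It equals 1 on $[-1/4,1/4]$ and vanishes outside $(-3/4,3/4)$. For $1\le i,j\le k$, put $b_i(t):=\sum_{s=0}^{n-1}\beta(t-i-sk)$ and
$$
R_n(x)(i,j):=\frac1{8N^2n^2\varepsilon}\int b_i(z_1)\,b_j(z_2)\,\theta(z_3)\,d\mu_{L(\cdot|x)}(z).
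$$
These entries are nonnegative by Lemma A.1(i). We establish three estimates.

First, $\int(b_i\otimes b_j)\,g_a=n^2G_a(i,j)$. By (A.4), at the stations
$$
|R_n(a)(i,j)-G_a(i,j)|\le C_n/N. \tag{A.5}
$$

Second, for an interval $I\subset\{1,\dots,k\}$, put $b_I:=\sum_{i\in I}b_i$. Then $\|b_I'\|_1\le2n$, and $\|b_I'\|_1=2$ if $I=\{1,\dots,k\}$. The only term of $P^*(b_I\otimes b_J\otimes\theta)$ that contains $\theta''$ is $\pm\, b_I'\otimes b_J'\otimes\theta''$. The other terms have total variation at most $C_nN$. By Lemma A.1(ii) and (A.4),
$$
\Big|\sum_{I\times J}\big(R_n(x)-R_n(x')\big)\Big|\le\Big(1+\frac4n\Big)\Big(\frac{\|b_I'\|_1\|b_J'\|_1}{n^2}+\frac{C_n}N\Big)\lambda\,\rho(x,x'). \tag{A.6}
$$

Third, suppose that $G_a(i,j)=0$ for all $a$. Fix a smooth $\theta_0\ge\mathbb 1_{[1,2]}$, compactly supported in $(0,3)$ and independent of $N$. Then $\theta\le\theta_0$, and only the last term of $\mu_a$ charges $b_i\otimes b_j\otimes\theta_0$. By positivity and Lemma A.1(ii), for any station $a$,
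$$
0\le R_n(x)(i,j)\le\frac1{8N^2n^2\varepsilon}\int b_i\otimes b_j\otimes\theta_0\ d\mu_{L(\cdot|x)}\le\frac{C_n\big(N+\lambda\rho(x,a)\big)}{N^2}. \tag{A.7}
$$

*The limit.* For each $n$, choose $N\ge\max(2,nC_n)$ and then $\varepsilon$. By (A.5) and (A.6), the arrays $R_n(x)$ are bounded in $n$ for each $x$. Let $R(x)\ge0$ be their limit.

By (A.5), $R(a)=G_a$. By (A.6), $|R(x)-R(x')|_r\le4\lambda\rho(x,x')$. When $I$ or $J$ is the full interval, the right-hand side of (A.6) is $O(1/n)$, so $R(x)$ has the same row and column sums as the $G_a$. By (A.7), it vanishes wherever all the $G_a$ do. Thus $R(x)\in\mathcal F$. ∎

### A.7 Proof of Theorem 2.3

By Lemma 2.1, it suffices to show that $\kappa^*\le\kappa_4$. Let $\lambda>\kappa_4$ and $\tau\in(0,1)$. Take $(G_a)$ and $w$ from Lemma 2.3, and $R$ from Theorem 2.2. The weights $w_x:=w(R(x))$ satisfy $w_a=\delta_a$ and
$$
4(1-\tau)\,W(w_x,w_{x'})\le|R(x)-R(x')|_r\le4\lambda\,\rho(x,x').
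$$
Hence $\kappa^*\le\lambda/(1-\tau)$. Let $\tau\downarrow0$ and $\lambda\downarrow\kappa_4$. ∎

### A.8 Proof of Theorem 3.1

*Part (i).* Put $t:=\|x-x'\|_\infty$, $h:=h(x)$ and $h':=h(x')$, and assume $h'\le h$. Note that $h-h'\le t$.

Every station charged by $w_x$ is within $3h$ of $x$, and similarly for $x'$. Therefore
$$
W(w_x,w_{x'})\le(6h+t)^\eta\,\Delta,
$$
where $\Delta\le1$ is the total variation distance between the laws of $x+hU$ and $x'+h'U$. If $t\ge h/2$, this is at most $(13t)^\eta$.

If $t<h/2$, then $h'\ge h/2$. Join $(x,h)$ to $(x',h')$ by a segment $(x_s,h_s)$, $0\le s\le1$. The score of the law of $x_s+h_sU$ is
$$
-\frac1{h_s}\sum_{i=1}^p\Big\{(x_i'-x_i)\frac{K'}K(U_i)+(h'-h)\Big(1+U_i\frac{K'}K(U_i)\Big)\Big\}.
$$
The summands are independent and centred. The variables $(K'/K)(U_i)$ and $1+U_i(K'/K)(U_i)$ are uncorrelated, with variances 10 and 5. Integrating over $s$ gives
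$$
\Delta\le\frac{\sqrt{15p}\;t}{2h'}\le\frac{4\sqrt p\;t}{h}.
$$
Since $\Delta\le\Delta^\eta$ and $6h+t\le6.5h$, we obtain $W(w_x,w_{x'})\le(26\sqrt p\,t)^\eta$. The conclusion follows as in Section A.1.

*A trace inequality.* For (ii) and (iii), the case $p=1$ follows from Lemma 2.1. Since $\kappa_d(p,\eta)$ is nondecreasing in $p$, we first assume $p=2^m$ with $m\ge1$.

Let $E\subset\mathbb R^p$ be a subspace and $B:=E\cap[-1,1]^p$. Let $V$ be a matrix with columns $v_i$ such that $Ve=e$ on $E$. Suppose that $F:\mathbb R^p\to E$ fixes every point of $B$ and satisfies
$$
\|F(x)-F(x')\|_\infty\le\Lambda\|x-x'\|_\infty^\eta. \tag{A.8}
$$
Let $Z$ be a standard Gaussian vector, and put $t_p:=\sqrt{2\log2p}\ge\mathbb E\|Z\|_\infty$. Define $\sigma$ by $\Lambda(\sigma t_p)^\eta=1/2$, and let $\bar F(x):=\mathbb E F(x+\sigma Z)$.

Then $\bar F(e)-e\in B/2$ for $e\in B$. If $e$ is a boundary point of $B$ in $E$ with outer normal $\mathbf n$, it follows that $\langle\bar F(e),\mathbf n\rangle\ge\langle e,\mathbf n\rangle/2$. By the divergence theorem in $E$, the divergence of $\bar F|_E$ is at least $\dim E/2$ at some $e\in B$. As the derivative $D\bar F$ takes values in $E$, this divergence equals $\operatorname{tr}D\bar F=\operatorname{tr}(V\,D\bar F)=\operatorname{tr}(D\bar F\,V)$. Thus
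$$
\frac{\dim E}2\le\sum_{i=1}^p\partial_{v_i}\bar F_i(e). \tag{A.9}
$$

*Part (ii).* Let $V$ be the Sylvester–Hadamard matrix divided by $\sqrt p$. It is symmetric and orthogonal with trace zero, so $E:=\{x:Vx=x\}$ has dimension $p/2$.

Let $\Lambda>2\kappa_d(p,\eta)$. On $B$, each coordinate is 2-Lipschitz for $\rho$. By Theorem 2.3, for every finite $\mathcal A\subset B$ there are weights such that $x\mapsto\sum_aw_x(a)\,a$ satisfies (A.8) and fixes $\mathcal A$. Let $\mathcal A$ increase to a dense subset of $B$. The Arzelà–Ascoli theorem then provides a map $F$ as above.

Put $Z_i':=\langle Z,v_i\rangle$, a standard Gaussian variable independent of $Z-Z_i'v_i$. Gaussian integration by parts and $\|v_i\|_\infty=p^{-1/2}$ give
$$
\partial_{v_i}\bar F_i(e)=\sigma^{-1}\,\mathbb E\Big[\big\{F_i(e+\sigma Z)-F_i\big(e+\sigma(Z-Z_i'v_i)\big)\big\}Z_i'\Big]\le\Lambda\sigma^{\eta-1}p^{-\eta/2}.
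$$
With (A.9) and the definition of $\sigma$, this yields $\sigma\le2t_p^{-\eta}p^{-\eta/2}$. Hence
$$
\Lambda=\tfrac12(\sigma t_p)^{-\eta}\ge\tfrac14\,p^{\eta^2/2}\,t_p^{-\eta(1-\eta)}.
$$
This proves (ii) with the constant $1/8$ when $p$ is a power of two. Rounding a general $p$ down to a power of two loses at most a factor $\sqrt2$.

*Part (iii).* Let $\eta=1$, and index the coordinates of $\mathbb R^p$ by $s\in\{-1,1\}^m$. The space $E$ of linear functions of $s$, with the max-norm, is isometric to $\ell_1^m$. For any $\Lambda>\kappa_3(p,1)$, Theorem 2.1 and the same compactness argument provide a map $F$ as above.

Let $\bar s:=2^{-m}\sum_s|s_1+\dots+s_m|$. A comparison of second and fourth moments gives $\bar s\ge\sqrt{m/3}$. By symmetry, the matrix
$$
V(s,s'):=\frac{m}{2^m\bar s}\,\operatorname{sign}\langle s,s'\rangle
$$
acts as the identity on $E$. Since $\bar F$ is $\Lambda$-Lipschitz, (A.9) gives
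$$
\frac m2\le\Lambda\sum_s\|v_s\|_\infty\le\frac{\Lambda m}{\bar s}.
$$
Therefore $\Lambda\ge\bar s/2\ge\sqrt m/4$, which completes the proof. ∎
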